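# A Short Proof of the Phase-Sensing Bounds for Coherent States over a von Mises Dephasing Channel with Thermal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dephasing limits how accurately an optical receiver can acquire its phase reference. Mitsiou and Krikidis recently quantified this limit for a known coherent state subject to loss, thermal noise, and von Mises dephasing of known positive concentration. They gave lower and upper bounds on both the heterodyne Fisher information (FI) and the quantum FI (QFI) of the mean phase, and concluded that heterodyne detection becomes optimal as the photon number grows. We obtain all four bounds, with the same constants and over the same parameter range, from one elementary argument. The derivative of the received state is written in two ways, which produces two orthogonal scores. Bessel's inequality then bounds the information from above, and the Cauchy–Schwarz inequality bounds it from below. The heterodyne and quantum cases differ only in one noise variance. The proof needs no data-processing inequality, convexity theorem, matrix inversion, or optimization, and it is carried out in the full Fock space. It also sharpens the upper bound on the heterodyne FI.

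## I. Introduction

In integrated sensing and communication, one signal both carries data and probes the channel. Coherent optical links are a natural example, since the receiver must learn the phase of the channel before it can decode phase-modulated symbols.

At low photon numbers, this acquisition is limited by quantum noise, and a practical receiver is judged by comparing its FI with the QFI. When the phase is itself random, the received state is a non-Gaussian mixture and both quantities are hard to evaluate. Closed-form bounds on their inverses, the Cramér–Rao bound (CRB) and the quantum CRB (QCRB), are therefore useful.

### A. Literature review

Phase estimation under Gaussian phase diffusion was studied numerically in [2]. For such diffusion, the QCRB was bounded below by the sum of a dephasing term and a noiseless term in [3], using purifications, and in [4], using Bayesian estimation. Von Mises dephasing with thermal noise was treated by Mitsiou and Krikidis [1]. Their upper bound on the QFI applies extended convexity [5] to a family of decompositions of the received state and optimizes over the family, a strategy also found in [6].

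Bounds of this additive form go back to Stam's inequality [7]. Zamir [8] derived that inequality from data processing, and [9] adapted his method to a quantum FI defined through relative entropy. Blachman [10] instead used the fact that the score of a sum of independent variables is the projection of the score of either summand. Versions of the inequality on the circle and in free probability appear in [11] and [12]. The inner product suited to quantum scores and the linearity of the score of a displaced thermal state are standard [13], [14]. Projections in this inner product are studied in [15], [16].

### B. Motivation & Contribution

We regard Propositions 4–7 of [1], together with the asymptotic optimality of heterodyne detection that they imply, as the main theorem of that paper. Its symbol-error analysis and its integral formula for the FI are separate results, which we neither use nor reprove.

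The only earlier proof of this theorem known to us is the one in [1]. It consists of four separate arguments and imports five results: data processing for the FI, a moment inequality [17], extended convexity [5], the QFI of a displaced thermal state [18], and the Braunstein–Caves theorem [19]. It also requires a covariance inversion and an optimization over decompositions.

Our proof combines Blachman's projection idea with the test quadrature used in [1]. These ingredients are not new. The contribution is that, placed in one inner-product space, they give the whole theorem:

- We prove a single two-sided inequality that contains all four bounds of [1], without invoking any of the five results above. The two facts about scores that we need are proved in a few lines each.
- The same inequality adds a finite-energy term to the lower bound of [1] on the heterodyne CRB. This gives a necessary photon-allocation condition alongside the sufficient one in [1].

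## Structure of the paper

Section II sets up a common notation for the heterodyne and quantum models, and Section III identifies their scores. Section IV proves the bounds, Section V applies them to photon allocation, and Section VI concludes.

## II. System model

As in [1], a coherent state $|s\sqrt{N_s}\rangle$, with known $s\in\{-1,+1\}$ and $N_s>0$, crosses a channel with transmissivity $\eta\in(0,1]$ and thermal photon number $N_a\ge0$. Put $r=s\sqrt{\eta N_s}$. The channel also applies a random phase $\Phi$ with density $f(\phi-\Delta)$, where

$$
f(u)=\frac{e^{\kappa\cos u}}{2\pi I_0(\kappa)} .
$$

The concentration $\kappa\in(0,\infty)$ is known, and the mean phase $\Delta$ is to be estimated. We write $\mathbb E$ for the average over $\Phi$, and

$$
A_m=\mathbb E\cos\big(m(\Phi-\Delta)\big)=I_m(\kappa)/I_0(\kappa).
$$

Let $a$ be the annihilation operator, $\hat n=a^\dagger a$, and $D(\beta)=\exp(\beta a^\dagger-\bar\beta a)$. Given $\Phi=\phi$, the received state is

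$$
\omega^{\rm Q}_\phi=D(re^{j\phi})\,\rho_{\rm th}\,D(re^{j\phi})^\dagger,\qquad
\rho_{\rm th}=\sum_{n\ge0}t_n|n\rangle\langle n|,\qquad
t_n=\frac{N_a^n}{(N_a+1)^{n+1}},
$$

and the heterodyne output $z\in\mathbb C$ has density

$$
\omega^{\rm het}_\phi(z)=\frac{1}{\pi(N_a+1)}\exp\left(-\frac{|z-re^{j\phi}|^2}{N_a+1}\right).
$$

We treat the two models together through the following dictionary.

| Symbol | Heterodyne model | Quantum model |
|---|---|---|
| $\omega_\phi$ | $\omega^{\rm het}_\phi$ | $\omega^{\rm Q}_\phi$ |
| $a,\ a^\dagger$ | $z,\ \bar z$ | ladder operators |
| observable | real measurable function of $z$ | self-adjoint operator |
| $\operatorname{Tr}$ | $\int_{\mathbb C}d^2z$ | trace |
| $v$ | $(N_a+1)/2$ | $(2N_a+1)/4$ |

Define the quadratures $P_\theta=(e^{-j\theta}a-e^{j\theta}a^\dagger)/(2j)$. In both models,

$$
P_\theta\ \text{ has mean }\ r\sin(\phi-\theta)\ \text{ and variance }\ v\ \text{ under }\ \omega_\phi. \tag{1}
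$$

For the Gaussian density this is immediate. For the quantum state it follows from $D(\beta)^\dagger aD(\beta)=a+\beta$, since $\rho_{\rm th}$ is diagonal with mean photon number $N_a$.

The receiver has access only to the mixture $\omega=\mathbb E\,\omega_\Phi$. With $\dot\omega=\partial_\Delta\omega$, the FI and the QFI are defined, as in [1], by

$$
J^{\rm het}_\Delta=\int_{\mathbb C}\frac{\dot\omega^2}{\omega}\,d^2z,
\qquad
J_{{\rm Q},\Delta}=2\sum_{p_k+p_l>0}\frac{|\dot\omega_{kl}|^2}{p_k+p_l}. \tag{2}
$$

Here $p_k$ are the eigenvalues of $\omega$, and the matrix elements are taken in its eigenbasis. We write $J$ for either quantity.

## III. Scores of the Heterodyne and Quantum Models

A change of $\Delta$ can be attributed either to the phase density or to the conditional state. The corresponding scores are

$$
S=\kappa\sin(\Phi-\Delta),\qquad L=\frac rv\,P_\Phi .
$$

Let $X\circ Y=(XY+YX)/2$, which is the ordinary product in the heterodyne model.

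**Proposition 1 (Two forms of the derivative).** *In both models,*

$$
\dot\omega=\mathbb E[S\,\omega_\Phi]=\mathbb E[L\circ\omega_\Phi]. \tag{3}
$$

*Proof:* See Appendix A. ∎

Both $S$ and $L$ depend on the unobserved phase. The score of the mixture does not.

**Proposition 2 (Bounded score of the mixture).** *In both models there is a bounded observable $\Lambda$, not depending on $\Phi$, such that*

$$
\dot\omega=\Lambda\circ\omega,\qquad J=\operatorname{Tr}(\omega\Lambda^2). \tag{4}
$$

*Proof:* See Appendix B. ∎

The FI of a directly observed phase is $J_{\Phi,\Delta}=\mathbb E S^2>0$. Since $f'(u)=-\kappa\sin u\,f(u)$, integration by parts gives

$$
\mathbb E S^2=-\int_{-\pi}^{\pi}\kappa\sin u\,f'(u)\,du=\int_{-\pi}^{\pi}\kappa\cos u\,f(u)\,du=\kappa A_1. \tag{5}
$$

In particular, $A_1>0$. By $2\sin^2u=1-\cos2u$, the same quantity equals $\kappa^2(1-A_2)/2$, which is the form given in [1, Prop. 4].

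## IV. Mean-Phase CRB and QCRB Bounds

We can now prove the main result.

**Proposition 3 (Two-sided bound).** *For the channel of Section II, with any $\kappa>0$, $\eta N_s>0$, $N_a\ge0$ and $\Delta$,*

$$
\frac1{\kappa A_1}+\frac{v}{\eta N_s}\ \le\ \frac1J\ \le\ \frac1{\kappa A_1}+\frac{v}{\eta N_sA_1^2}, \tag{6}
$$

*where $v=(N_a+1)/2$ for $J=J^{\rm het}_\Delta$, and $v=(2N_a+1)/4$ for $J=J_{{\rm Q},\Delta}$.*

*Proof:* On the real span of $S$, $L$, $P_\Delta$, and the bounded observables not depending on $\Phi$, define

$$
\langle X,Y\rangle=\mathbb E\operatorname{Re}\operatorname{Tr}(X\omega_\Phi Y),\qquad \|X\|^2=\langle X,X\rangle .
$$

This form is symmetric and positive semidefinite, and it is finite by (1). Multiply (3) and (4) by a bounded observable $X$ not depending on $\Phi$, and take the trace. This gives three expressions for $\operatorname{Tr}(X\dot\omega)$:

$$
\langle X,\Lambda\rangle=\langle X,S\rangle=\langle X,L\rangle. \tag{7}
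$$

These equalities also hold for $X=P_\Delta$. Indeed, $P_\Delta$ has a finite second moment under $\omega$, so its truncations $P_\Delta\mathbf 1_{\{|P_\Delta|\le M\}}$ converge to it in $\|\cdot\|$.

Write $P_\Delta=(r/\kappa)S+W$. Given $\Phi$, the score $S$ is a number, while $W$ and $P_\Phi$ have mean zero and variance $v$ by (1). Together with (4) and (5), this yields

$$
\langle S,L\rangle=\langle S,W\rangle=0,\qquad
\|S\|^2=\kappa A_1,\quad \|L\|^2=\frac{r^2}{v},\quad \|W\|^2=v,\quad \|\Lambda\|^2=J .
$$

Take $X=P_\Delta$ in (7). Then $\langle P_\Delta,\Lambda\rangle=\langle P_\Delta,S\rangle=rA_1$, and the Cauchy–Schwarz inequality gives

$$
r^2A_1^2\le\|\Lambda\|^2\,\|P_\Delta\|^2=J\left(\frac{r^2A_1}{\kappa}+v\right).
$$

Hence $J>0$. Dividing by $Jr^2A_1^2$ gives the right inequality in (6).

Take $X=\Lambda$ in (7). Then $\langle\Lambda,S\rangle=\langle\Lambda,L\rangle=J$, and Bessel's inequality for the orthogonal pair $S,L$ gives

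$$
J=\|\Lambda\|^2\ge\frac{\langle\Lambda,S\rangle^2}{\|S\|^2}+\frac{\langle\Lambda,L\rangle^2}{\|L\|^2}
=J^2\left(\frac1{\kappa A_1}+\frac v{r^2}\right).
$$

Dividing by $J^2$ gives the left inequality in (6). ∎

For the QCRB $C_{{\rm Q},\Delta}=1/J_{{\rm Q},\Delta}$, inequality (6) reads

$$
\frac1{\kappa A_1}+\frac{2N_a+1}{4\eta N_s}\le C_{{\rm Q},\Delta}\le\frac1{\kappa A_1}+\frac{2N_a+1}{4\eta N_sA_1^2}. \tag{8}
$$

These are Propositions 6 and 7 of [1]. For $\mathrm{CRB}^{\rm het}_\Delta=1/J^{\rm het}_\Delta$, it reads

$$
\frac1{\kappa A_1}+\frac{N_a+1}{2\eta N_s}\le \mathrm{CRB}^{\rm het}_\Delta\le\frac1{\kappa A_1}+\frac{N_a+1}{2\eta N_sA_1^2}. \tag{9}
$$

The right inequality is Proposition 5 of [1], because $(1-A_2)/2=A_1/\kappa$ by Section III. The left inequality strengthens Proposition 4 of [1], which has only the term $1/(\kappa A_1)$.

**Corollary 1.** *Fix $\kappa>0$, $\eta\in(0,1]$ and $N_a\ge0$. As $N_s\to\infty$, both $\mathrm{CRB}^{\rm het}_\Delta$ and $C_{{\rm Q},\Delta}$ equal $1/(\kappa A_1)+O(1/N_s)$, so that $J^{\rm het}_\Delta/J_{{\rm Q},\Delta}\to1$. If also $A_1^2>(2N_a+1)/(2N_a+2)$, then $\mathrm{CRB}^{\rm het}_\Delta-C_{{\rm Q},\Delta}$ is positive and of exact order $1/N_s$.*

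*Proof:* The first claim is immediate from (8) and (9). The second follows by subtracting the upper bound in (8) from the lower bound in (9). ∎

Thus heterodyne detection attains the quantum limit asymptotically, and the common floor depends only on $\kappa$. This completes the proof of the main theorem of [1].

## V. Photon-Allocation Limits

Suppose that $N_\Delta>0$ photons are divided equally among $n_\Delta$ known symbols, whose phases are drawn independently. The heterodyne FI adds over the symbols, so (9) with $N_s=N_\Delta/n_\Delta$ gives

$$
\frac1{n_\Delta\kappa A_1}+\frac{N_a+1}{2\eta N_\Delta}
\le\mathrm{CRB}^{(n_\Delta)}_\Delta\le
\frac1{n_\Delta\kappa A_1}+\frac{N_a+1}{2\eta N_\Delta A_1^2}. \tag{10}
$$

Consider a sensing target $\mathrm{CRB}^{(n_\Delta)}_\Delta\le\tau_\Delta$. Requiring the right side of (10) to be at most $\tau_\Delta$ is the sufficient condition of [1, Sec. VI-A]. The left side supplies a necessary condition of the same form. In particular, if $N_\Delta\le(N_a+1)/(2\eta\tau_\Delta)$, no number of acquisition symbols meets the target.

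## VI. Conclusion

The four mean-phase bounds of [1] follow from the identity (7), tested once with a quadrature and once with the score of the mixture. The same argument covers heterodyne detection and the quantum limit, and it improves the lower bound on the heterodyne CRB. As in [1], the results assume a known coherent-state input and a known concentration. Unknown data symbols and the joint estimation of $\Delta$ and $\kappa$ are not addressed.

## Appendix A: Proof of Proposition 1

By periodicity,

$$
\omega=\int_{-\pi}^{\pi}f(\phi-\Delta)\,\omega_\phi\,d\phi=\int_{-\pi}^{\pi}f(u)\,\omega_{u+\Delta}\,du .
$$

Differentiating the first integral gives $\dot\omega=\mathbb E[S\omega_\Phi]$. Differentiating the second gives the other equality in (3), once we show that

$$
\partial_\phi\omega_\phi=\frac rv\,P_\phi\circ\omega_\phi. \tag{11}
$$

In the heterodyne model, $\log\omega_\phi(z)$ equals $(r/v)\operatorname{Re}(e^{-j\phi}z)$ plus terms free of $\phi$. Its derivative is $(r/v)P_\phi$, which proves (11).

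In the quantum model, $\omega_\phi=\sum_nt_n|\psi_n\rangle\langle\psi_n|$ with $\psi_n=e^{j\phi\hat n}D(r)|n\rangle$. The vectors $\hat n\psi_n$ and $P_\theta\psi_n$ have norms $O(n+1)$, uniformly in $\phi$ and $\theta$, while $t_n$ decays geometrically. Hence $P_\theta\omega_\phi$ and $P_\theta\omega_\phi P_{\theta'}$ define trace-class operators, and $\omega_\phi$ is continuously differentiable in trace norm, with $\partial_\phi\omega_\phi=j[\hat n,\omega_\phi]$.

The thermal weights satisfy $t_n-t_{n+1}=(t_n+t_{n+1})/(4v)$, also when $N_a=0$. Comparing Fock matrix elements therefore gives

$$
[a^\dagger,\rho_{\rm th}]=\frac{a^\dagger\circ\rho_{\rm th}}{2v},\qquad
[a,\rho_{\rm th}]=-\frac{a\circ\rho_{\rm th}}{2v}.
$$

Let $\beta=re^{j\phi}$ and $D=D(\beta)$. Since $D^\dagger\hat nD=\hat n+\beta a^\dagger+\bar\beta a+r^2$ and $\hat n$ commutes with $\rho_{\rm th}$,

$$
D^\dagger(\partial_\phi\omega_\phi)D
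=j[\beta a^\dagger+\bar\beta a,\rho_{\rm th}]
=\frac{j(\beta a^\dagger-\bar\beta a)\circ\rho_{\rm th}}{2v}
=\frac rv\,P_\phi\circ\rho_{\rm th}.
$$

Finally, $D=\exp(-2jrP_\phi)$ commutes with $P_\phi$, so conjugating by $D$ gives (11). ∎

## Appendix B: Proof of Proposition 2

Since $|S|\le\kappa$, equation (3) gives $-\kappa\omega\le\dot\omega\le\kappa\omega$. In the heterodyne model, take $\Lambda=\dot\omega/\omega$.

In the quantum model, take the usual solution of a Lyapunov equation (cf. [15]),

$$
\Lambda=2\int_0^\infty e^{-x\omega}\,\dot\omega\,e^{-x\omega}\,dx,
$$

understood as a quadratic form. On a unit vector $\psi$, the integrand is bounded in absolute value by $\kappa\langle\psi|\omega e^{-2x\omega}|\psi\rangle$, whose integral is at most $\kappa/2$. Thus $\Lambda$ is self-adjoint with operator norm at most $\kappa$.

In the eigenbasis of $\omega$, we have $\Lambda_{kl}=2\dot\omega_{kl}/(p_k+p_l)$ whenever $p_k+p_l>0$. If $p_k=p_l=0$, then $\dot\omega_{kl}=0$, because the quadratic form of $\dot\omega$ vanishes on $\ker\omega$. Hence $\Lambda\circ\omega=\dot\omega$, and by (2),

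$$
\operatorname{Tr}(\omega\Lambda^2)=\sum_{k,l}\frac{p_k+p_l}{2}\,|\Lambda_{kl}|^2=J_{{\rm Q},\Delta}.\qquad ∎
$$

## References

[1] N. A. Mitsiou and I. Krikidis, "Quantum communication and phase sensing over a dephasing channel with thermal noise," arXiv:2611.07855, 2026.

[2] M. G. Genoni, S. Olivares, and M. G. A. Paris, "Optical phase estimation in the presence of phase diffusion," *Phys. Rev. Lett.*, vol. 106, 153603, 2011.

[3] B. M. Escher, L. Davidovich, N. Zagury, and R. L. de Matos Filho, "Quantum metrological limits via a variational approach," *Phys. Rev. Lett.*, vol. 109, 190404, 2012.

[4] K. Macieszczak, "Upper bounds on the quantum Fisher information in the presence of general dephasing," arXiv:1403.0955, 2014.

[5] S. Alipour and A. T. Rezakhani, "Extended convexity of quantum Fisher information in quantum metrology," *Phys. Rev. A*, vol. 91, 042104, 2015.

[6] S. Ng *et al.*, "Spectrum analysis with quantum dynamical systems," arXiv:1603.02137, 2016.

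[7] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, vol. 2, pp. 101–112, 1959.

[8] R. Zamir, "A proof of the Fisher information inequality via a data processing argument," *IEEE Trans. Inf. Theory*, vol. 44, pp. 1246–1250, 1998.

[9] S. Huber, R. König, and A. Vershynina, "Geometric inequalities from phase space translations," arXiv:1606.08603, 2016.

[10] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, vol. 11, pp. 267–271, 1965.

[11] P. Gibilisco, D. Imparato, and T. Isola, "A characterization of the uniform distribution on the circle by Stam inequality," *J. Inequal. Pure Appl. Math.*, vol. 10, no. 2, Art. 34, 2009.

[12] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory, V: Noncommutative Hilbert transforms," *Invent. Math.*, vol. 132, pp. 189–227, 1998.

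[13] C. W. Helstrom, *Quantum Detection and Estimation Theory*. New York: Academic Press, 1976.

[14] A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory*. Amsterdam: North-Holland, 1982.

[15] S. D. Personick, "Application of quantum estimation theory to analog communication over quantum channels," *IEEE Trans. Inf. Theory*, vol. 17, pp. 240–246, 1971.

[16] M. Tsang, "Operational meanings of a generalized conditional expectation in quantum metrology," arXiv:2212.13162, 2022.

[17] M. Stein, A. Mezghani, and J. A. Nossek, "A lower bound for the Fisher information measure," *IEEE Signal Process. Lett.*, vol. 21, pp. 796–799, 2014.

[18] M. Aspachs, J. Calsamiglia, R. Muñoz-Tapia, and E. Bagan, "Phase estimation for thermal Gaussian states," *Phys. Rev. A*, vol. 79, 033834, 2009.

[19] S. L. Braunstein and C. M. Caves, "Statistical distance and the geometry of quantum states," *Phys. Rev. Lett.*, vol. 72, pp. 3439–3443, 1994.
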